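# On the number of ranking functions needed to represent a one-versus-one ensemble

Claude

*Autonomous unpublished manuscript*

**Keywords:** Pairwise bipartite ranking; Ranking representability; Reciprocal relation; ROC analysis; Dice model; Multi-class classification

**Abstract.** A one-versus-one ensemble for $r$ classes consists of $r(r-1)/2$ bipartite ranking functions. Waegeman and De Baets asked when a single ranking function reproduces all of its pairwise areas under the ROC curve (AUCs) or expected ranking accuracies (ERAs), and they treated three classes. We determine, for any number of classes, how many ranking functions are needed. On every data set, every ensemble can be replaced by $O((r/\ln r)^{2/3})$ ranking functions without changing any pairwise AUC, and this order is optimal. The number needed is not monotone in the sample size: it grows, peaks at about $(r/\ln r)^{1/3}$ objects per class, and then falls to order $\sqrt r$. For separated class distributions the answer is $\Theta(\sqrt r)$. This persists under moderate overlap if the accuracies stay away from 0 and 1. The lower bound holds even for ensembles in which every triplet of classes, or every subset of any fixed size, is representable by a single function.

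## 1. Introduction

Multi-class models differ greatly in the number of scoring functions that they contain. A one-versus-one ensemble [10] has one for each pair of classes, a one-versus-all ensemble has one for each class, and an ordinal regression model has one in total. Their ranking performance can be compared through the pairwise AUCs [11] or, at the level of distributions, through the pairwise ERAs.

Waegeman and De Baets [20,21] call a one-versus-one ensemble *ranking representable* if a single function has the same performance on every pair of classes. Their underlying question is how complex a multi-class model has to be. For three classes they express representability as a transitivity property. For more classes they suggest inspecting all triplets, and they leave open whether this works.

An ensemble that is not representable may still be highly redundant. Take four classes with two objects each, and six bipartite ranking functions with the following AUCs.

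| pair | 12 | 23 | 34 | 13 | 14 | 24 |
|---|---|---|---|---|---|---|
| AUC | 4/4 | 4/4 | 1/4 | 1/4 | 3/4 | 2/4 |

No single ranking produces these values, because the first two force an AUC of 1 for pair 13. Now consider two rankings, written as lists of class labels from the lowest to the highest object:
$$g_1:\ 1\,1\,2\,2\,4\,3\,4\,3,\qquad\qquad g_2:\ 3\,1\,2\,4\,3\,1\,4\,2.$$
The first reproduces the first three AUCs, and the second reproduces the other three. By analogy with the dimension of a partial order [6], we say that this ensemble has *ranking dimension* two. Representability means dimension one.

One function can serve all pairs that contain a given class, so the dimension never exceeds $r-1$. We show that it is in fact always sublinear. Its maximum over all data sets has order $(r/\ln r)^{2/3}$, and its maximum for separated distributions has order $\sqrt r$. With about $r^\alpha$ objects per class, the order is $r^{2\alpha}$ for $0<\alpha<1/3$, then $r^{1-\alpha}$ for $1/3<\alpha<1/2$, and finally $r^{1/2}$ for $\alpha>1/2$.

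Earlier work on exact representation concerns dimension one. The winning probabilities of three independent random variables were described by Trybuła [18], and have been revisited in utility theory [17], Lie theory [1] and control theory [15]. For more variables, necessary conditions on 3-cycles and 4-cycles are known [4,5]. If only the winner of each pair is prescribed, one collection of dice always suffices [2], while majority voting needs $\Theta(r/\ln r)$ rankings [8,13,16]. For arbitrary distributions, Clémençon et al. [3] study when one function is optimal for all pairs, and Kamath et al. [12] preserve all pairwise total variation distances up to a constant factor with $O(r^{3/2}\sqrt{\ln r})$ tests. We know of no earlier sublinear upper bound or polynomial lower bound for the exact reproduction of pairwise AUCs.

Several classical ideas enter our proofs: the monotone subsequences of Erdős and Szekeres [9], McGarvey's pairing of an order with its reverse [13], Stearns's counting argument [16], and the bracketing of monotone functions [19].

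Section 2 gives the definitions, and Section 3 limits what one function can do for a random relation. Section 4 treats finite samples and contains the main theorem. Section 5 turns to distributions and to the role of transitivity. Section 6 discusses overlapping classes and approximate representation.

## 2. Ranking dimension

Let $\mathbf X_1,\dots,\mathbf X_r$, with $r\ge3$, be independent random objects in a space $\mathcal X$, one for each class.

**Definition 2.1.** The expected ranking accuracy of $f:\mathcal X\to\mathbb R$ for classes $k$ and $l$ is
$$A_{kl}(f)=\Pr\{f(\mathbf X_k)<f(\mathbf X_l)\}+\tfrac12\Pr\{f(\mathbf X_k)=f(\mathbf X_l)\}.$$
On a data set with $n_k\geq 1$ objects in class $k$, the AUC is the same quantity for the empirical distributions.

The objects of a data set are taken to be distinct, and ranking functions have no ties on them. A ranking is then a list of the objects from lowest to highest.

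We call class distributions *separated* if they are atomless and concentrated on pairwise disjoint sets. This is the counterpart of having distinct objects. It allows any finitely supported law to be prescribed for each $f(\mathbf X_k)$.

An ensemble $\{f_{kl}\mid k<l\}$ defines a reciprocal relation $Q$ by $Q_{kl}=A_{kl}(f_{kl})$, $Q_{lk}=1-Q_{kl}$ and $Q_{kk}=1/2$. For separated distributions, every reciprocal relation arises in this way. On a data set, $Q$ arises exactly when all $n_kn_lQ_{kl}$ are integers.

**Definition 2.2.** A ranking function $g$ *matches* the pair $\{k,l\}$ if $A_{kl}(g)=Q_{kl}$. The *ranking dimension* of the ensemble, or of $Q$, is the least number of ranking functions such that every pair is matched by one of them.

We write $d(r)$ for the largest ranking dimension over all data sets with $r$ classes and all ensembles. We write $d(r,n)$ for the largest one when each class has $n$ objects. The classes of a data set are numbered so that $n_1\le\dots\le n_r$.

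**Definition 2.3.** A *$c$-table* consists of at most $c$ classes called *columns* and at most $c$ classes called *rows*, where every column has a smaller index than every row. Its *entries* are the pairs $(k,l)$ of a row $k$ and a column $l$.

**Proposition 2.4.** *Consider a data set or separated distributions. If the entries of every $c$-table can be matched with $\phi(c)$ functions, then the ranking dimension is at most $\sum_c\phi(c)$, where $c$ runs through the powers $1,2,4,\dots$ below $r$.*

**Proof.** Assign a pair $l<k$ to $c=2^i$ if $i$ is the highest binary position in which $l-1$ and $k-1$ differ. Group the pairs assigned to $c$ by their common higher digits. They form $c$-tables on disjoint sets of classes, and functions for these tables can be merged. □

Two standard facts will be used repeatedly.

**(F1)** A sequence of $y$ numbers can be partitioned into at most $2\sqrt y$ weakly monotone subsequences. Indeed, it has one of length at least $\sqrt y$ [9], and removing it lowers $\sqrt y$ by at least $1/2$.

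**(F2)** Let $S$ be a sum of independent indicators with mean at most $\mu$. Then $\Pr\{S\ge x\}\le(\mathrm e\mu/x)^x$ for $x\ge\mu$. In particular, $\Pr\{S\ge x\}\le2^{-x}$ for $x\ge6\mu$ [14].

## 3. Random reciprocal relations

We first show that the relations generated by single functions fit into a small number of narrow boxes. A *box* is a family of intervals $(I_{kl})_{k<l}$, and its *width* is $\sum_{k<l}|I_{kl}|$.

**Proposition 3.1.** *For every integer $K\ge1$ there is a collection of at most $4^{Kr}$ boxes of width at most $5r^2/K$ with the following property. For all class distributions and every $f$, the family $(A_{kl}(f))_{k<l}$ lies in one of these boxes.*

**Proof.** Put $S_k=f(\mathbf X_k)$, and let $G$ be the average of the distribution functions of the $S_k$. With independent uniform variables $\xi_k$ on $(0,1)$, define
$$Z_k=G(S_k-)+\xi_k\big(G(S_k)-G(S_k-)\big).$$
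The average of the laws of the $Z_k$ is uniform on $[0,1]$, and $A_{kl}(f)=\Pr\{Z_k<Z_l\}$.

Let $F_k^{-1}$ be the quantile function of $Z_k$. Put $\zeta_k(j)=\lceil KF_k^{-1}(j/K)\rceil$ for $0<j<K$, with $\zeta_k(0)=1$ and $\zeta_k(K)=K$. This is a non-decreasing sequence in $\{1,\dots,K\}$, so there are at most $4^K$ possibilities for it. Let $J_{kj}=[\zeta_k(j-1),\zeta_k(j)]$.

We may write $Z_k=F_k^{-1}(U_k)$ with independent uniform $U_k$. If $(j-1)/K<U_k<j/K$, then $\lceil KZ_k\rceil\in J_{kj}$. Let $\alpha_{kl}$ count the couples $(j,j')$ for which $J_{kj}$ lies strictly to the left of $J_{lj'}$, and let $\beta_{kl}$ count those for which the two intervals meet. Then
$$\alpha_{kl}/K^2\le A_{kl}(f)\le(\alpha_{kl}+\beta_{kl})/K^2.$$
This defines a box that depends only on $\zeta_1,\dots,\zeta_r$.

To bound its width, fix $i\in\{1,\dots,K\}$. Among the intervals of class $k$ that contain $i$, all but at most two equal $\{i\}$. Their number is therefore at most $2+K\Pr\{\lceil KZ_k\rceil=i\}$. Summing over $k$ shows that at most $3r$ intervals contain $i$. Hence $\sum_{k<l}\beta_{kl}\le K\binom{3r}2\le5Kr^2$. □

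**Proposition 3.2.** *Let $0<\lambda\le1$ and $\varepsilon\ge0$, and let $E$ be a set of pairs $k<l$. Suppose that the $Q_{kl}$ with $(k,l)\in E$ are independent, and that $\Pr\{Q_{kl}\in I\}\le(|I|+\varepsilon)/\lambda$ for every interval $I$. With probability at least $1-2^{-r}$, no function $f$, under any class distributions, satisfies $|A_{kl}(f)-Q_{kl}|\le\varepsilon$ for more than*
$$x=(30r^{3/2}+9\varepsilon r^2)/\lambda$$
*pairs in $E$.*

**Proof.** Apply Proposition 3.1 with $K=\lceil\sqrt r\rceil$, and extend every interval by $\varepsilon$ on both sides. For a fixed box, the expected number of $Q_{kl}$ that fall in their intervals is at most $x/6$. By (F2), the probability that some box receives $x$ or more of them is at most $4^{Kr}2^{-x}\le2^{-r}$. □

## 4. AUC ranking dimension

On a data set, an entry $(k,l)$ of a table has the integer *target* $m_{kl}=n_kn_lQ_{lk}$. A ranking matches the entry if exactly $m_{kl}$ couples consist of an object of row $k$ above an object of column $l$.

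Once the column objects have been listed, each row can be inserted into the list without affecting the entries of any other row. The difficulty is to find lists of column objects that are useful to all rows at once. We distinguish three ranges of class sizes, using the function
$$\nu(x)=(x/\ln x)^{1/3}\qquad(x\ge3).$$
Tables with bounded $c$ need only a bounded number of rankings, so we may assume that $c$ is large in asymptotic estimates.

### 4.1. Small classes

**Proposition 4.1.**

1. *A table whose classes have at most $n$ objects can be matched with $n^2+1$ rankings.*
2. *$d(r,n)\le n^2+1+O(n^{3/2}\ln r)$.*

**Proof.** *Part 1.* Transform the word $R^nC^n$ into $C^nR^n$ by $n^2$ adjacent transpositions. In each of the $n^2+1$ words, replace the $i$th letter $R$ by the $i$th objects of all rows that have at least $i$ objects. Do the same for the letters $C$ and the columns. The count of an entry $(k,l)$ moves from $0$ to $n_kn_l$ in steps of $0$ or $1$, so it takes its target value.

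*Part 2.* Write $n=a_1+\dots+a_q$ and build a ranking from $q$ segments. Segment $i$ lists $a_i$ objects of class 1, then $a_i$ objects of class 2, and so on, or it does this in the reverse order of the classes. Every pair $k<l$ then has the same count
$$m=n^2A_{kl}=\tfrac12\Big(n^2+\sum_i\pm a_i^2\Big),$$
where the signs record the directions of the segments.

Let $t=\lceil\sqrt{8n}\rceil$. We claim that $m$ can be obtained whenever $t<n$ and $|2m-n^2|\le(n-t)^2$. As $a$ runs from $0$ to $n-t$, the number $a^2-(n-t-a)^2$ runs from $-(n-t)^2$ to $(n-t)^2$ in steps of $2(n-t)$. Thus, for some $a$,
$$2m-n^2=a^2-(n-t-a)^2+z,\qquad0\le z<2n,\qquad z\equiv t\pmod 2.$$
By Lagrange's theorem, $z=b_1^2+\dots+b_4^2$ with non-negative integers $b_i$. Their sum is at most $2\sqrt z\le t$ and has the parity of $t$. Adding pairs of opposite segments of size one proves the claim.

At most $2nt$ values of $m$ remain. Since all classes have size $n$, one word from Part 1 gives such a value to all entries of a table. By the decomposition in Proposition 2.4, each remaining value costs at most $\lceil\log_2r\rceil$ rankings. □

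### 4.2. Large classes

We start with the entries for which a single object of the column provides enough freedom.

**Proposition 4.2.** *For every column $l$ of a $c$-table, fix an integer $0\le o_l<n_l$. The entries with $n_ko_l\le m_{kl}\le n_k(o_l+1)$ can be matched with at most $4\sqrt c$ rankings.*

**Proof.** Put $o_l$ objects of column $l$ at the bottom, one in the middle, and the others at the top. List the middle objects in the order of the columns or in the reverse order, and insert the rows in the middle part.

The entry $(k,l)$ is matched if exactly $m_{kl}-n_ko_l$ objects of row $k$ lie above the middle object of $l$. These numbers can be prescribed along any subsequence on which they are non-increasing from bottom to top. By (F1), at most $2\sqrt c$ rankings for each of the two orders suffice for all rows. □

For the other entries, we adjust a count by placing one row object among many objects of the column. That object also changes the counts of all columns below it. The following arrangement cancels this effect.

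**Definition 4.3.** Let the columns be partitioned into *blocks* $1,\dots,B$, and let an integer $p_l\ge0$ be given for each column. A *segment* for block $j$ consists of consecutive rounds, where round $t$ contains one object of every column $l$ of that block with $p_l\ge t$. A *mirror* is a list
$$L_B\cdots L_2L_1H_1H_2\cdots H_B,$$
in which $L_j$ and $H_j$ are segments for block $j$. It uses $2p_l$ objects of column $l$.

**Proposition 4.4.** *Let $j_1<\dots<j_h$ be blocks, with $h\le s$. Let $2s\le u_1\le\dots\le u_h<N$ and $t_1,\dots,t_h\ge0$ be integers. Then $N$ row objects can be inserted into the mirror so that, for every $i$ and every column $l$ of block $j_i$ with $p_l>t_i$, the count inside the mirror is $u_ip_l+t_i$.*

**Proof.** From the top downwards, we meet $H_{j_h},\dots,H_{j_1},L_{j_1},\dots,L_{j_h}$. Place exactly $h-i$ row objects above $H_{j_i}$, and none inside it. Place exactly $v_i=u_i-(h-i)$ row objects above $L_{j_i}$, one more directly above its first $t_i$ rounds, and all others below it.

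These requirements are compatible, because $h-1\le v_1$, $v_i+1\le v_{i+1}$ and $v_h+1\le N$. The count is $(h-i)p_l+v_ip_l+t_i=u_ip_l+t_i$. □

Next we bring all remaining targets into this form. The entries will be divided into families, and each entry will receive a *label*. A label consists of a *type*, a *level* $u$ and a *remainder* $t$.

Fix a family and a partition of the columns into blocks. A *cell* of a row is the set of its entries in the family that have a given label and lie in a given block. A *chain* is a sequence of at most $s$ cells of one row that have the same type, strictly increasing blocks and non-decreasing levels.

**Proposition 4.5.** *Let $s\ge1$ and $\Lambda\ge17$ be integers, and put $T=2\log_\Lambda s+4$. Consider a $c$-table whose rows have at least $5\Lambda s$ objects. Apart from entries that can be matched with $12\sqrt c$ rankings, the entries can be divided into four families and labeled so that each family has the following properties.*

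1. *Row $k$ contains at most $T$ types and at most $n_k^2$ labels.*
2. *For every partition into blocks and every choice of one chain per row, a single ranking matches all entries of these chains.*

**Proof.** Put $p_l=\lfloor n_l/2\rfloor$. Apply Proposition 4.2 with $o_l=0$, with $o_l=p_l$ and with $o_l=n_l-1$. Every remaining entry satisfies
$$n_k<m_{kl}<n_kp_l\qquad\text{or}\qquad n_k<n_kn_l-m_{kl}<n_kp_l.$$
Reversing a ranking exchanges the two situations. It is therefore enough to divide the entries of the first kind into two families. Write $m=m_{kl}$.

**Case 1.** $m\ge2sp_l$.

Write $m=up_l+t$ with $0\le t<p_l$, so that $2s\le u<n_k$. All entries of this family receive the same type. Since $p_l\le n_l\le n_k$, row $k$ has at most $n_k^2$ labels. Use one mirror with the numbers $p_l$, and put any leftover column objects at the very top. Property 2 follows from Proposition 4.4 with $N=n_k$.

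**Case 2.** $n_k<m<2sp_l$.

Stack mirrors $0,1,2,\dots$ from bottom to top, and put
$$w_j=2(\Lambda^j-1)/(\Lambda-1)\le3\Lambda^{j-1}.$$
Column $l$ contributes $2\Lambda^j$ objects to mirror $j$ if $w_{j+1}\le n_l$, and none otherwise. Its leftover objects go to the very top. A column that takes part in mirror $j$ thus has exactly $w_j$ objects in the lower mirrors.

As $m>n_k\ge5s$, there is a unique $j\ge0$ with $5s\le m/\Lambda^j<5\Lambda s$. Column $l$ takes part in mirror $j$, because
$$w_{j+1}\le3\Lambda^j\le3m/(5s)<n_l.$$
Let $N=\Lambda s$ if $m/\Lambda^j<\Lambda s$, and let $N=5\Lambda s$ otherwise. In both cases $N\le n_k$ and
$$2s\le(m-w_jN)/\Lambda^j<N.$$
The lower bound follows from $5s-3s=2s$ in the first case, and from $\Lambda s-15s\ge2s$ in the second.

Give the entry the type $(j,N)$, and define its level and remainder by
$$m-w_jN=u\Lambda^j+t,\qquad0\le t<\Lambda^j.$$
The label depends only on $m$, so row $k$ has at most $n_k^2$ labels. Since $n_k<m<sn_k$, at most $\log_\Lambda s+2$ values of $j$ occur in that row. This gives Property 1.

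For a chain of type $(j,N)$, insert $N$ objects of the row into mirror $j$ by Proposition 4.4, and put its other objects at the very bottom. Every entry of the chain obtains the count $w_jN+u\Lambda^j+t=m$. □

**Corollary 4.6.** *In the setting of Proposition 4.5, any subset of a family with at most $y$ entries per row can be matched with $2y/s+4\sqrt{yT}$ rankings. The whole table can therefore be matched with $O(c/s+\sqrt{cT})$ rankings.*

**Proof.** Make every column its own block. In each row, apply (F1) to the levels of each type. By the Cauchy–Schwarz inequality, this gives at most $2\sqrt{yT}$ monotone subsequences. Cutting them into pieces of length at most $s$ gives at most $y/s+2\sqrt{yT}$ pieces. Each piece is a chain for the natural order of the blocks or for the reverse order. □

In particular, suppose that all rows have at least $n\ge85$ objects. Taking $\Lambda=17$ and $s=\min(\lfloor n/85\rfloor,c)$, we can match the table with
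$$O\big(c/n+\sqrt{c\ln c}\big)\tag{1}$$
rankings.

### 4.3. Intermediate classes

In Corollary 4.6, each cell contains a single entry. Near the critical class size $\nu(c)$ this loses a logarithmic factor. We recover it by choosing the blocks at random and letting every row select unusually full cells, as in the maximum-load analysis of balls thrown into bins [14].

**Proposition 4.7.** *Let $n=\kappa\nu(c)$ with $\kappa\ge1$. A $c$-table whose row sizes lie in $[n,2n]$ can be matched with*
$$O\left(\frac{c\ln(2\kappa)}{n\ln c}+\sqrt{c\ln c}\right)=O\left(\nu(c)^2\,\frac{\ln(2\kappa)}{\kappa}+\sqrt{c\ln c}\right)$$
*rankings.*

**Proof.** For $\kappa>c^{1/100}$ this follows from (1). So assume that $\kappa\le c^{1/100}$ and that $c$ is large. Apply Proposition 4.5 with $\Lambda=17$ and $s=\lfloor n/85\rfloor$, and fix one family. Every row has at most $T=O(\ln c)$ types and at most $M=\lceil4n^2\rceil$ labels.

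We work in phases $i=1,2,\dots$, as long as $2^i\le2\ln c$. In phase $i$, put
$$y=\frac c{2^i},\qquad z=2^i\kappa^3,\qquad w=\left\lfloor\frac y{2M}\right\rfloor,\qquad h=\left\lfloor\frac{\ln c}{4\ln z}\right\rfloor.$$
The phase starts with at most $2y$ unmatched entries per row, and it ends when every row has fewer than $y$. We have $2\le z\le c^{0.04}$ and $y=n^3\ln c/z$. For large $c$, this gives
$$\frac{\ln c}{5\ln z}\le h\le\ln c,\qquad w\ge\frac{10s\ln c}{z},\qquad\left\lfloor\frac wh\right\rfloor\ge\frac{2s}z.\tag{2}$$

We claim that one ranking matches $sh$ new entries in every row that still has at least $y$ unmatched entries.

Consider such a row. Divide its unmatched entries of each label into *bundles* of $w$ entries. At most $Mw\le y/2$ entries are left over, so there are at least $M$ bundles. At least $M/T$ of them have the same type. Sort these by level, and form $s$ consecutive groups of $\lfloor M/(Ts)\rfloor\ge c^{0.3}$ bundles each.

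Now assign every column independently and uniformly to one of the blocks $1,\dots,s$. Call a bundle of group $j$ *good* if at least $h$ of its columns fall in block $j$. A bundle contains $h$ disjoint parts of size $\lfloor w/h\rfloor$. By (2), each part meets block $j$ with probability at least $1-\mathrm e^{-2/z}\ge1/z$. The bundle is therefore good with probability at least $z^{-h}\ge c^{-1/4}$.

The bundles of one row involve disjoint sets of columns, so these events are independent. A given group thus has no good bundle with probability at most $\exp(-c^{0.05})$. There are at most $cs\le c^2$ groups over all rows, so some assignment gives every group a good bundle.

In each row, take from every group $j$ the cell determined by block $j$ and the label of a good bundle. These cells form a chain with at least $sh$ unmatched entries. Proposition 4.5 now proves the claim.

Phase $i$ therefore takes at most $y/(sh)+1$ rankings. By (2) and $\ln z\le3i\ln(2\kappa)$, this is
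$$O\left(\frac i{2^i}\cdot\frac{c\ln(2\kappa)}{n\ln c}\right)+1.$$
The sum over the $O(\ln\ln c)$ phases is within the stated bound. After the last phase, every row has fewer than $c/\ln c$ unmatched entries. Corollary 4.6 matches them with $O(c/(n\ln c)+\sqrt c)$ further rankings. □

### 4.4. The optimal number of rankings

**Theorem 4.8.** *The largest AUC ranking dimension over all data sets with $r$ classes is*
$$d(r)=\Theta\big((r/\ln r)^{2/3}\big).$$
*Moreover, let $\nu=\nu(r)$ and fix $\gamma>0$. As $r\to\infty$, uniformly in $n$,*
$$d(r,n)=\begin{cases}\Theta(n^2),&\text{if }\ln^2r\le n\le\nu,\\[4pt]\Theta\left(\dfrac{r\ln(2n/\nu)}{n\ln r}\right),&\text{if }\nu\le n\le\sqrt{r/\ln r},\\[10pt]\Theta(\sqrt r),&\text{if }n\ge r^{1/2+\gamma}.\end{cases}$$
*Only the upper constant in the last case depends on $\gamma$.*

**Proof.** **Upper bound for $d(r)$.** Divide the rows of a $c$-table according to their sizes.

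- Rows of size below $\nu(c)$ need at most $\nu(c)^2+1$ rankings by Proposition 4.1, since no column is larger than a row.
- Rows of size at least $\nu(c)\ln c$ need $O(\nu(c)^2)$ rankings by (1).
- The other rows have sizes in ranges $[\kappa\nu(c),2\kappa\nu(c)]$ with $\kappa=1,2,4,\ldots$ and $\kappa\le\ln c$. The sum of $\ln(2\kappa)/\kappa$ over the powers of two converges. By Proposition 4.7, these rows need $O(\nu(c)^2)$ rankings in total.

Proposition 2.4 gives $d(r)=O(\nu^2)$.

**Upper bounds for $d(r,n)$.** The first case follows from Proposition 4.1.

In the second case, let $\kappa=n/\nu$. For $3\le c<r$, put $y=r/c$. Then $1\le n/\nu(c)\le\kappa y^{1/3}$ and $\ln r/\ln c\le1+\ln y$. Proposition 4.7 bounds the cost of a $c$-table by
$$O\left(\frac{r\ln(2\kappa)}{n\ln r}\cdot\frac{(1+\ln y)^2}{y}+\sqrt{c\ln c}\right).$$
Summing over the powers of two gives $O\big(r\ln(2\kappa)/(n\ln r)+\sqrt{r\ln r}\big)$. For $n\le\sqrt{r/\ln r}$, the second term is at most a constant times the first.

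In the third case, apply Corollary 4.6 with $s=\lceil\sqrt r\rceil$ and $\Lambda=\lfloor n/(5s)\rfloor$. Then $T=O(1+1/\gamma)$, and Proposition 2.4 gives $O(\sqrt r)$.

**Lower bounds.** Choose the numbers $n^2Q_{kl}$, for $k<l$, independently and uniformly from $\{0,\dots,n^2\}$. The AUCs of a ranking depend only on its list of class labels. There are at most $\mathrm e^H$ such lists, where $H=rn\ln r$. For a fixed list, the number of matched pairs is a sum of independent indicators with mean at most $\mu=r^2/(2n^2)$.

If $n\le\nu$, take $x=6\mu\ge3H$. By (F2), some list matches $x$ or more pairs with probability at most $\mathrm e^H2^{-3H}=o(1)$. Hence $d(r,n)\ge\binom r2/x=\Omega(n^2)$.

If $n=\kappa\nu$ with $\kappa\ge1$, then $\mu=H/(2\kappa^3)$. Take $x=3H/\ln(2\kappa)$. Since $\ln(2\kappa)\le\kappa$, we have $\mathrm e\mu/x\le1/(2\kappa)$. By (F2), some list matches $x$ or more pairs with probability at most $\mathrm e^H\mathrm e^{-3H}=o(1)$. Hence
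$$d(r,n)\ge\frac{(r-1)\ln(2\kappa)}{6n\ln r}.$$
Taking $n=\lceil\nu\rceil$ gives $d(r)=\Omega(\nu^2)$.

Finally, if $n\ge r^{1/4}$, apply Proposition 3.2 with $\lambda=1$ and $\varepsilon=1/n^2$. With probability tending to one, no ranking matches more than $39r^{3/2}$ pairs. Hence $d(r,n)=\Omega(\sqrt r)$. □

The proof shows that the lower bounds hold for almost all choices of the pairwise AUCs. It also bounds $d(r,n)$ in the two ranges that the theorem omits. For $n<\ln^2r$, it lies between $\Omega(n^2)$ and $O(n^{3/2}\ln r)$. For $\sqrt{r/\ln r}<n<r^{1/2+\gamma}$, it lies between $\Omega(\sqrt r)$ and $O(\sqrt{r\ln r})$.

## 5. ERA ranking dimension

For separated distributions, probability mass can be divided freely. The idea of Proposition 4.2 then handles all entries.

**Theorem 5.1.** *For separated class distributions, every ensemble has ERA ranking dimension at most $14\sqrt r$. If the $Q_{kl}$ with $k<l$ are independent and uniform on $[0,1]$, then the dimension is at least $\sqrt r/120$ with probability at least $1-2^{-r}$.*

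**Proof.** In a $c$-table, give all objects of column $l$ the score $l$. Suppose that $l_1<\dots<l_h$ and that the targets $q_i=Q_{l_ik}$ of row $k$ are non-increasing. Put $q_{h+1}=0$. Give row $k$ the score $l_1-1/2$ with probability $1-q_1$, and the score $l_i+1/2$ with probability $q_i-q_{i+1}$. This matches all $h$ entries. Non-decreasing targets are treated in the same way with the column scores $-l$.

By (F1), the table needs at most $4\sqrt c$ functions. Proposition 2.4 gives a total below $4\sqrt r/(1-2^{-1/2})<14\sqrt r$.

For the lower bound, apply Proposition 3.2 with $\lambda=1$ and $\varepsilon=0$, and use $\binom r2\ge r^2/4$. □

We can now examine how much transitivity helps. A reciprocal relation is *product transitive* if $Q_{jk}Q_{kl}\le Q_{jl}$ for all $j,k,l$. This is stronger than the ERA transitivity of [21]. The relation is *moderately stochastically transitive* if $Q_{jk},Q_{kl}\ge1/2$ implies $Q_{jl}\ge\min(Q_{jk},Q_{kl})$. It is *strongly stochastically transitive* if the same holds with the maximum.

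**Proposition 5.2.** *Let the class distributions be separated.*

1. *For every fixed $t\ge3$, there are relations of dimension $\Omega(\sqrt r)$ that are product transitive, moderately stochastically transitive, and representable on every set of $t$ classes.*
2. *Every strongly stochastically transitive relation has dimension at most $\lceil\log_2r\rceil$.*

**Proof.** *Part 1.* Put $\lambda=(2t-2)^{-2}\le1/16$, and split the classes into two halves. Within each half, let $Q_{kl}=1/2$. For $k$ in the first half and $l$ in the second, choose $Q_{kl}$ independently and uniformly from $(1/2,1/2+\lambda]$. By Proposition 3.2, the dimension is $\Omega(\lambda\sqrt r)$ with probability tending to one.

All values lie in $[7/16,9/16]$, which implies product transitivity. If $Q_{jk},Q_{kl}\ge1/2$, then one of them equals $1/2$, and $Q_{jl}\ge1/2$. This gives moderate stochastic transitivity.

Now take any $t$ classes. Reserve for each pair its own interval of the positive half-line, together with its reflection in the origin. Every class puts mass $1/(2t-2)$ in each of its $2t-2$ intervals. Two classes fall in the same interval with probability $2\lambda$. By symmetry, the other outcomes contribute $1/2-\lambda$ to their ERA. The placement inside their two common intervals can contribute any amount in $[0,2\lambda]$, and it affects no other pair. All pairs of these $t$ classes can therefore be matched at once.

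*Part 2.* The relation $Q_{kl}\ge1/2$ is complete and transitive, so we can number the classes such that it holds for all $k<l$. For $l<l'<k$ we then have $Q_{lk}\ge Q_{l'k}$. Every row of every table is thus non-increasing, and the construction of Theorem 5.1 needs one function per table. Apply Proposition 2.4. □

Part 1 shows that inspecting all triplets, as suggested in [21], cannot certify representability. An ensemble can pass this test and still have a dimension of the largest possible order.

## 6. Practical considerations

### 6.1. Overlapping classes

Theorem 4.8 applies to every data set, whereas Theorem 5.1 needs an assumption on the distributions. To see why, take Gaussian densities $p_k$ in the plane with identity covariance and means $\mathbf a_k$. Choose the means so that no two of the differences $\mathbf a_l-\mathbf a_k$, $k<l$, are parallel, and let $f_{kl}(\mathbf x)=\langle\mathbf a_l-\mathbf a_k,\mathbf x\rangle$. For any $f$,
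$$A_{kl}(f)-\tfrac12=\tfrac14\iint\operatorname{sgn}\big(f(\mathbf x')-f(\mathbf x)\big)\big(p_k(\mathbf x)p_l(\mathbf x')-p_l(\mathbf x)p_k(\mathbf x')\big)\,d\mathbf x\,d\mathbf x'.$$
The second factor has the sign of $f_{kl}(\mathbf x')-f_{kl}(\mathbf x)$. A function that matches $\{k,l\}$ must therefore order almost all couples as $f_{kl}$ does. No function matches two pairs, so the dimension is $\binom r2$. The sufficiency of ERA transitivity for three classes in [21] likewise requires an assumption such as separation.

This example demands optimal accuracy on every pair. With some room to spare, the square-root law survives a constant amount of overlap.

**Proposition 6.1.** *Let the class distributions be atomless, and let $0<\eta\le1/20$. Suppose that some classifier has error probability at most $\eta$ on each class. Then every reciprocal relation with values in $[2\eta,1-2\eta]$ can be matched with $O(\eta^{-2}\sqrt r)$ functions.*

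**Proof.** Let $P_{kk'}$ be the probability that the classifier assigns an object of class $k$ to class $k'$. Let $\mu_1,\dots,\mu_r$ be finitely supported score laws, with pairwise ranking accuracies $B_{lk}$ and $B_{kk}=1/2$.

By Lyapunov's convexity theorem (see [7]), a set can be split in prescribed proportions simultaneously under finitely many atomless finite measures. Applying this to the decision regions gives a function $f$ for which $f(\mathbf X_k)$ has the law $\sum_{k'}P_{kk'}\mu_{k'}$. Hence
$$A_{lk}(f)=\sum_{l',k'}P_{ll'}P_{kk'}B_{l'k'}.\tag{3}$$

Fix $c=2^i<r$, and treat all $c$-tables from the proof of Proposition 2.4 together. Each class $k$ counts as a row or a column according to binary digit $i$ of $k-1$. Replacing $f$ by $-f$ turns an accuracy $q$ into $1-q$, so it suffices to treat the entries with $Q_{lk}\ge1/2$.

Put $\delta=2\eta$, $s=\lceil\sqrt c\rceil$ and $\rho=\delta^2/(8s)$. Divide the entries of each row into $O(1/\rho+c/s)=O(\eta^{-2}\sqrt c)$ groups, each having at most $s$ entries with targets that differ by at most $\rho/2$. It remains to match one chosen group per row with a single function. Let $q_k$ be a target in the group of row $k$, or $1/2$ if that group is empty.

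**Step 1: an approximate match.** Define
$$\psi_l=\delta-\tfrac12\ \text{ for columns},\qquad\psi_k=\delta-\tfrac12+\frac{2q_k-1}{1+\delta}\ \text{ for rows}.$$
The matrix $P$ differs from the identity by at most $\delta$ in the maximum row-sum norm. So $\varphi=P^{-1}\psi$ exists, and
$$\|\varphi\|_\infty\le\frac{1/2-\delta}{1-\delta}\le\frac{1-\delta}2.$$
Let every $\mu_k$ have mass $(1-\delta)/2\pm\varphi_k$ at $\pm(r+1)$. Place the remaining mass $\delta$ symmetrically about zero, as follows. A column $l$ has mass $\delta/2$ at each of $\pm l$. A row has mass $\delta/(4s)$ at each of the four points $\pm l\pm1/3$, for every column $l$ in its group, and the rest at zero.

A direct calculation gives $B_{lk}=\frac12+\frac{1+\delta}2(\varphi_k-\varphi_l)$ for all classes $l$ and $k$. By (3), $A_{lk}(f)=q_k$ for every row $k$ and column $l$.

**Step 2: an exact match.** For every chosen entry $(k,l)$, take $z_{kl}\in[-\rho,\rho]$ and move the signed mass $2z_{kl}/\delta$ of $\mu_k$ from $l-1/3$ to $l+1/3$. This adds $z_{kl}$ to $B_{lk}$.

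Every distribution function changes by at most $2\rho/\delta$, and only inside $(-r-1,r+1)$, where each law has mass $\delta$. So every $B_{l'k'}$ changes by at most $4\rho$. The term $(l',k')=(l,k)$ in (3) has weight at least $1-2\eta$. It follows that
$$A_{lk}(f)=q_k+z_{kl}+R_{kl}(z),\qquad|R_{kl}(z)|\le2\eta\cdot5\rho\le\rho/2,$$
with $R_{kl}$ continuous. The map $z\mapsto(Q_{lk}-q_k-R_{kl}(z))_{k,l}$ therefore sends the cube $\|z\|_\infty\le\rho$ into itself. By Brouwer's theorem it has a fixed point, and this point matches all chosen entries. Summing over $c$ completes the proof. □

By Proposition 3.2, the order $\sqrt r$ is again optimal for fixed $\eta$.

### 6.2. Approximate representation

**Corollary 6.2.** *Let the class distributions be separated and let $0<\varepsilon\le1/2$. In the worst case, reproducing every pairwise ERA to within $\varepsilon$ takes $\Theta(\min(1/\varepsilon,\sqrt r))$ functions.*

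**Proof.** Give class $k$ the score $k$ with probability $q$, and the score $-k$ otherwise. Then $A_{kl}=q$ for all $k<l$. Letting $q$ run through a grid of step $\varepsilon$ gives $O(1/\varepsilon)$ functions. The other upper bound is Theorem 5.1. The lower bound follows from Proposition 3.2 with uniform targets and $\lambda=1$. □

Exact representation thus costs only a constant factor more, in the worst case, than representation with precision $r^{-1/2}$.

## 7. Conclusion

We have determined how far a one-versus-one ensemble can be reduced without changing its pairwise ranking performance. For many classes a single function rarely suffices, and no test on subsets of fixed size can certify that it does. Nevertheless, $O((r/\ln r)^{2/3})$ functions suffice on every data set, and $O(\sqrt r)$ suffice for separated distributions. Both orders are optimal, and both are smaller than the number of functions in a one-versus-all ensemble.

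Some questions remain. The order of $d(r,n)$ is known only up to a factor $\sqrt{\ln r}$ near $n=\sqrt r$, and up to a factor $\ln r$ for very small classes. Our lower bounds use random relations, and explicit relations of maximal dimension would be of interest. Finally, as in [21], the ranking functions here are unrestricted. Limiting them to a given hypothesis space may increase the dimension, and that restriction would have to be understood before drawing conclusions about generalization.
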